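# Action Space Growth in Staged Multi-armed Bandit Schedulers Based on Running Means

Claude

*Autonomous unpublished manuscript*

**Abstract**—The staged multi-armed bandit (S-MAB) scheduler of Kanoun, Tekin, Atienza and van der Schaar builds its action space at run-time. It computes candidate actions from a table of measurements and stores every candidate. We ask how many distinct proposals are made in $n$ updates when the table is a running mean of i.i.d. observations. The proposal can change on the order of $\sqrt n$ times, yet in three settings the expected number of distinct proposals is logarithmic, with no gap assumption. For Gaussian observations and any rule with finitely many convex decision cells, it is $O(\kappa_2\log(1+n/\kappa_2))$ in every dimension, where $\kappa_2$ is the largest number of cells met by a two-dimensional plane. A similar bound holds for bounded observations, with an additive term and a condition on subspaces of all dimensions. For linear optimization over any subset of $\{0,1\}^d$, the number is $O(d^2\log n)$ if the entries are independent, have bounded standardized third moments and are refreshed on a fixed schedule. The scheduler's own task selection rule shows that these orders are attained. If the data may determine which entry is refreshed, the number can instead be of order $\min\{\sqrt n,2^N\}$ for $N$ streams.

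**Index Terms**—Scheduling, Staged multi-armed bandits, Action space, Follow the leader, Brownian motion, Conic intrinsic volumes.

## 1 Introduction

A scheduler for a multi-stream application must choose a processing task and a number of cores for every stream. The number of joint choices is exponential in the number of streams, so a bandit algorithm cannot try them all. Kanoun *et al.* [1] therefore pair their learning algorithm, Feedback Adaptive Learning (FAL), with an *action space manager*. Before each stage, the manager reads a table of measured workloads and qualities, proposes candidate actions, and merges them into a stored action space.

The regret theorem of [1] concerns a fixed action space, and it is invoked for the scheduler once new actions have stopped arriving. The number that arrive is not analyzed. This number matters because FAL stores and explores each of them. When several tasks are nearly tied, noise keeps changing the proposal, and every change could bring a combination that has not been seen before.

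In this paper, we bound how many distinct proposals such a manager makes when its table is a running mean of i.i.d. observations. Our contributions are the following.

- For Gaussian observations and rules with convex cells, the expected number of distinct proposals while the sample size doubles is at most an absolute constant times the largest number of cells met by a plane. The proof gives a dimension-free comparison between a Brownian path and a random plane.
- We extend the logarithmic bound to bounded observations with dependent entries, for a class of rules that includes those of [1].
- For monotone rules, which include linear optimizers over subsets of $\{0,1\}^d$, we prove an $O(d^2\log n)$ bound. It requires independent entries, a third moment condition and a fixed refresh schedule.
- We give a Gaussian instance on which the first bound is sharp at every horizon, up to the trivial cap given by the number of actions. We also show that data-dependent refreshing can raise $\log n$ to $\sqrt n$.

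Section 2 discusses earlier work. Sections 3 and 4 give the model, and Section 5 states the results. Section 6 applies them to the scheduler, and Section 7 concludes. The theorems are proved in the supplemental material that follows the references.

## 2 Motivation

### 2.1 Related Work

The regret analyses in [1] and in the related episodic model [2] take the action set as given. Two other lines of work are closer to our question.

The first counts *changes* of a decision. Erdős and Hunt [3] bound the expected number of sign changes of a continuous symmetric random walk by $O(\sqrt n)$. Devroye, Lugosi and Neu [4] prove bounds of order $\sqrt n$ on the switches of a leader perturbed by random walks, also over subsets of $\{0,1\}^d$. The number of *distinct* leaders appears as an assumed parameter in [5]. In models of growing networks, its logarithmic growth is supported by heuristics and simulation [6]. We know of no earlier bound of our type for running means.

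The second line treats a Brownian path as a two-dimensional object. Pemantle, Peres and Shapiro [7] show that the spatial Brownian trace is capacity-equivalent to a square, with random constants. Szegő bounded the capacity of a convex body in $\mathbb R^3$ by its total mean curvature, using parallel surfaces as level sets of a test function (see [8, Section 2]). Our Theorem 2 is a Gaussian, dimension-free relative of that bound and borrows its idea.

Our tools are the Lyons–Zheng decomposition [9], conic integral geometry [10], [11], the log-concavity theorem of Fu and Wang [12], and Zaitsev's coupling [13]. The shifting argument in Lemma 2 adapts an idea from Ta-Shma's proof of the isolation lemma [14]. A related shift is used in [4].

### 2.2 Benefits of Counting Distinct Proposals

Returning to a stored action adds no memory and no exploration quota, so counting changes overstates the cost. Counting all possible proposals gives a bound exponential in the number of streams. Arguments based on the distance from the true table to a decision boundary fail at ties. Our bounds avoid these three losses. One could also limit the count by recomputing only when the sample size doubles, but we study the manager that recomputes at every update.

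## 3 System Model

Fix a stage and a feedback value. There are $N$ streams, $K$ tasks and $P$ cores. The table holds a workload and a quality for each stream and task, so it has $2NK$ entries. The manager of [1, Algorithms 3 and 4] works in two steps.

*Task selection.* For each stream, it takes the task of least workload among those that meet the quality threshold. If there is none, it takes the task of highest quality. We break ties by index.

*Core allocation.* Let $v_k$ be the selected workload of stream $k$, multiplied by its amount of data and divided by the capacity of a core. We treat the amounts of data as fixed and positive. The manager splits $\min\{P,\sum_k\lceil v_k\rceil\}$ cores in proportion to the $v_k$. We allow the shares to be rounded down, up or to the nearest integer. The proposal consists of the feasible allocations that add between $0$ and $h$ cores to each share.

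The $K$ discovery actions of [1] together measure every entry once. We call such a set of measurements a *sweep*. We assume that there is no concept drift.

## 4 A Geometric Framework

### 4.1 Problem formulation

Let $X_1,X_2,\dots$ be i.i.d. sweeps with values in a convex set $\Omega\subseteq\mathbb R^d$. After $t$ sweeps the table is $\bar X_t=(X_1+\dots+X_t)/t$. A *rule* is a Borel map $g$ from tables to a finite set of proposals. We study
$$Z_n:=\big|\{g(\bar X_t):1\le t\le n\}\big|.$$

In Theorems 4 and 5(b), entries may be refreshed at different rates. At update $\rho$, entry $j$ is then the mean of its first $t_j(\rho)$ observations, where $t_j$ is nondecreasing and $1\le t_j(\rho)\le\rho$. We call $(t_j)$ the *refresh schedule*, and $Z_n$ counts the distinct proposals in the first $n$ updates.

Logarithms are natural. The letter $c$ denotes a positive absolute constant that may change from line to line.

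### 4.2 Two classes of rules

**Convex rules.** A rule is *convex* if $\Omega$ is partitioned into finitely many convex Borel *cells*, on each of which $g$ is constant. Let $\kappa_k$ be the largest number of cells met by an affine subspace of dimension at most $k$. If the cells are given by the outcomes of $\ell$ halfspace tests, the standard count for arrangements gives
$$\kappa_k\le\sum_{i\le k}\binom{\ell}{i}\le(\ell+1)^k.\tag{1}$$

**Monotone rules.** A rule $g:\mathbb R^d\to\{0,1\}^d$ is *monotone* if its output $a$ is unchanged when entries with $a_j=1$ increase and entries with $a_j=0$ decrease.

Maximizing $\langle a,x\rangle$ over any nonempty $\mathcal A\subseteq\{0,1\}^d$, with ties broken in a fixed order, is monotone. This covers optimal paths, matchings and knapsacks. Task selection is also monotone, once workloads are negated and $a$ marks both entries of each selected task.

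## 5 The Number of Distinct Proposals

### 5.1 Convex rules

The first assumption places no restriction on the mean or on the correlations between entries.

**Assumption 1.** The sweeps are Gaussian.

**Theorem 1.** *Under Assumption 1, every convex rule satisfies*
$$\mathrm E[Z_n]\le c\,\kappa_2\log(1+n/\kappa_2).$$

For example, a rule based on $\ell$ fixed linear tests may have $2^\ell$ outcomes, but only $O(\ell^2\log(en))$ of them are expected to appear.

Theorem 1 follows from a comparison that holds cell by cell. Let $W$ be a standard Brownian motion in $\mathbb R^d$, with $d\ge2$. Let $L$ be a uniformly random three-dimensional linear subspace of $\mathbb R\times\mathbb R^d$. For $T>0$, the set
$$\Pi_T:=\{x:(1,\sqrt T\,x)\in L\}$$
is almost surely an affine plane.

**Theorem 2.** *For every convex Borel set $C\subseteq\mathbb R^d$ with nonempty interior,*
$$\Pr\big(W_t/t\in C\text{ for some }t\in[T,eT]\big)\le c\,\Pr(\Pi_T\cap C\ne\emptyset).$$

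By time inversion, $W_t/t$ is itself a Brownian motion evaluated at time $1/t$. The constant depends neither on the dimension nor on the shape of $C$.

The second assumption allows discrete measurements, such as the success or failure of a detector.

**Assumption 2.** The sweeps have mean $\mu$ and covariance $\Sigma$, and $(X_1-\mu)^\top\Sigma^{+}(X_1-\mu)\le B^2$ almost surely. Here $B\ge1$ and $\Sigma^+$ is the pseudoinverse.

**Theorem 3.** *Let Assumption 2 hold. If a convex rule satisfies $\kappa_k\le M^k$ for all $k\ge1$, where $M\ge2$, then*
$$\mathrm E[Z_n]\le c\,M^2\big(\log n+B^{27}\log^2M\big).$$

The exponent of $B$ has not been optimized. The coefficient of $\log n$ does not depend on the distribution.

### 5.2 Monotone rules

For monotone rules we need no bound on $\kappa_2$, provided that the entries are independent.

**Assumption 3.** The $d$ entries of a sweep are independent. Each entry $\xi$ has finite variance and satisfies $\mathrm E|\xi-\mathrm E\xi|^3\le\beta\,(\operatorname{Var}\xi)^{3/2}$, where $\beta\ge1$.

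**Theorem 4.** *Under Assumption 3, every monotone rule and every deterministic refresh schedule satisfy*
$$\mathrm E[Z_n]\le e^3\,(1+4\beta^2d^2\log n).$$

### 5.3 Lower bounds

**Theorem 5.** *Consider task selection with $N$ streams and two tasks.*

*(a) Suppose that all qualities equal $1$ and meet the threshold, and that all workloads are independent with the same nondegenerate Gaussian law. With complete sweeps, for all $N$ and $n$,*
$$\mathrm E[Z_n]=\Theta\big(\min\{N^2\log(1+n/N^2),\,2^N\}\big).$$
*For $n\ge2$, the expected number of changes of proposal is $\Theta(\min\{n,N\sqrt n\})$.*

*(b) There is an instance satisfying Assumption 3 with $\beta=1$, and a refresh schedule that depends on past observations, for which*
$$\mathrm E[Z_n]\ge c\min\{\sqrt n,\,2^N\}.$$

In part (a), $\kappa_1\le N+1$, so planes cannot be replaced by lines in Theorem 1. The same instance shows that $d^2\log n$ is the right order in Theorem 4. Part (b) shows that the restriction on the schedule cannot be dropped.

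## 6 Application to the S-MAB Scheduler

Let $l_{\max}$ be the number of stages and $F_{\max}$ the largest number of feedback values at a stage. In round $\rho$, FAL explores a stored action only while its counter is below $D\log(\rho/\delta)$, where $D>0$ and $0<\delta<1$. Each exploring round increments one counter.

**Corollary 1.** *Suppose that, for each stage and feedback, the table is a running mean of complete i.i.d. sweeps that have positive workloads and satisfy Assumption 2. Put*
$$M=\big(NK(K+P)+1\big)(NP+1),\qquad \zeta_n=cM^2\big(\log n+B^{27}\log^2M\big).$$
*After $n$ rounds, each stored action space has expected size at most $K+(h+1)^N\zeta_n$. The expected number of exploring rounds is at most*
$$l_{\max}F_{\max}\big(K+(h+1)^N\zeta_n\big)\big\lceil D\log(n/\delta)\big\rceil.$$

*Proof.* For each stream, task selection is determined by $K$ threshold tests and $2\binom K2$ comparisons. Comparing each task's load with $1,\dots,P$ takes $KP$ more tests. These $NK(K+P)$ tests determine the tasks and the total number of cores.

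Given their outcomes, the rounded shares are determined by at most $NP$ further tests, which are linear because $\sum_kv_k>0$. Applying (1) twice gives $\kappa_k\le M^k$, so Theorem 3 applies. There are $K$ discovery actions, and each proposal contains at most $(h+1)^N$ actions. Summing the counters proves the last claim. ∎

For $h=0$, the size is polynomial in $N,K,P,B$ and logarithmic in $n$. For $h\ge1$, the only exponential factor is the bound on the size of a single proposal.

The corollary concerns storage and exploration. It does not assert that the candidates include the best joint action. The implementation in [1] also refreshes the entries of the tasks that it exploits, and the corollary does not cover those updates. Theorem 5(b) shows that some data-dependent schedules are harmful, but it does not decide whether that particular one is.

## 7 Conclusion

We have bounded the growth of an action space generated from running means of i.i.d. observations. (1) For Gaussian observations and convex rules, two-dimensional sections control the growth in every dimension. (2) The growth remains logarithmic for bounded observations when $\kappa_k\le M^k$, and for monotone rules with independent entries, bounded standardized third moments and a fixed schedule. (3) Quadratic dependence on the number of streams is unavoidable for the task selection rule, and data-dependent refreshing can produce square-root growth.

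## Supplemental Material

### A. Geometric tools

For Theorems 1 and 3, restrict the cells to the affine hull of the support of $X_1$, and change coordinates so that $X_1$ has mean zero and identity covariance. No $\kappa_k$ increases. If the support is a point, then $Z_n=1$. In Theorem 1 we may assume $d\ge2$ by adding a Gaussian coordinate that the rule ignores.

Fix $T>0$. For a nonempty convex set $C$, let $\hat C\subset\mathbb R^{d+1}$ be the closure of
$$\{(z,z\sqrt T\,x):z>0,\ x\in C\}.\tag{2}$$
This is a closed convex cone and is not a linear subspace. Let $w_k=w_k(C)\ge0$ be its conic intrinsic volume of index $d+1-k$, with $w_k=0$ for $k>d+1$. Let $G$ be a standard Gaussian vector in $\mathbb R^{d+1}$. We use three facts.

**Steiner formula** [11, Proposition 3.3]. If $\chi_k$ is the length of a $k$-dimensional standard Gaussian vector, then
$$\Pr(\operatorname{dist}(G,\hat C)\le r)=\sum_kw_k\Pr(\chi_k\le r)\le\sum_kw_kr^k.\tag{3}$$
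In particular, $w_0=\Pr(G\in\hat C)$.

**Crofton and Gauss–Bonnet formulas** [10, Section 6.5]. The $w_k$ of each parity sum to $1/2$. For $0\le k\le d$, a uniformly random $(k+1)$-dimensional subspace $L_k$ satisfies
$$\Pr(L_k\cap\operatorname{relint}\hat C\ne\emptyset)=2(w_k+w_{k-2}+\cdots).\tag{4}$$
The usual statement concerns the event $L_k\cap\hat C\ne\{0\}$, and so gives "$\le$" in (4). For the converse, if $L_k$ misses the relative interior, then by separation $L_k^\perp$ meets the polar cone nontrivially. By the usual statement for the polar cone, this has probability $2(w_{k+2}+w_{k+4}+\cdots)$. The parity identity gives "$\ge$".

The relative interior of $\hat C$ lies in the set (2). On the event in (4), the $k$-dimensional affine subspace $\{x:(1,\sqrt T x)\in L_k\}$ therefore meets $C$. Summing over cells gives
$$\sum_Cw_k(C)\le\kappa_k/2.\tag{5}$$
This also holds for $k=d+1$, since $w_{d+1}\le1/2$ and $\kappa_{d+1}$ counts all cells.

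**Log-concavity** [12]. The sequence $(w_k)$ satisfies $w_k^2\ge w_{k-1}w_{k+1}$ and has no internal zeros.

We recall the short argument. Put $m=d+1$, let $\mathbb B$ be the unit ball, and let $\omega_k$ be the volume of the unit $k$-ball. By Moreau's decomposition, $s(\hat C\cap\mathbb B)+t(\hat C^\circ\cap\mathbb B)$ consists of the points whose projections on $\hat C$ and $\hat C^\circ$ have norms at most $s$ and $t$. By [11, Theorem 3.1], its volume is $\sum_kw_k\omega_k\omega_{m-k}s^{m-k}t^k$. Hence
$$w_k=\frac{m!\,V_k}{k!\,\omega_k\,(m-k)!\,\omega_{m-k}},$$
where the $V_k$ are the mixed volumes of the two bodies. These have no internal zeros and are log-concave by the Alexandrov–Fenchel inequality. The sequence $k!\,\omega_k=2^k\pi^{(k-1)/2}\Gamma(\frac{k+1}2)$ is log-convex, which proves the claim.

### B. A hitting estimate

For $u\in[0,1]$, put $t=Te^u$, $z_u=e^{u/2}$ and $U_u=W_t/\sqrt t$. Then $U$ is a stationary, reversible Ornstein–Uhlenbeck process with generator $\mathcal L=\frac12(\Delta-x\cdot\nabla)$. Moreover,
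$$W_t/t\in C\ \Longrightarrow\ (z_u,U_u)\in\hat C.\tag{6}$$

**Lemma 1.** *For every closed $E\subseteq\mathbb R^{d+1}$ and $0<r\le1$,*
$$\Pr\big((z_u,U_u)\in E\text{ for some }u\in[0,1]\big)\le c\,r^{-2}\Pr(\operatorname{dist}(G,E)\le r).$$

*Proof.* Let $E_r$ be the closed $r$-neighborhood of $E$. By mollifying a function of the distance to $E$, choose a smooth $\varphi:\mathbb R^{d+1}\to[0,1]$ with bounded derivatives that equals $1$ on $E$, vanishes outside $E_r$, and has $|\nabla\varphi|\le2/r$. Put $f(u,x)=\varphi(z_u,x)$ and $F_u=f(u,U_u)$.

Apply Itô's formula to $U$ and to its time reversal, as in [9]. For $a<b$,
$$F_b-F_a=\mathcal M_b-\mathcal M_a+\int_a^b(\mathcal Lf+\partial_uf)\,du,$$
$$F_a-F_b=\mathcal M'_{1-a}-\mathcal M'_{1-b}+\int_a^b(\mathcal Lf-\partial_uf)\,du.$$
The integrands are evaluated at $(u,U_u)$. The processes $\mathcal M$ and $\mathcal M'$ are martingales in their respective filtrations. They start at zero and have second moment $\mathrm E\int_0^1|\nabla_xf|^2du$ at time $1$.

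Subtracting the two identities cancels $\mathcal Lf$. Since $\min F\le\int_0^1F_u\,du$, we obtain
$$\max F\le\int_0^1(f+|\partial_uf|)\,du+\max|\mathcal M|+\max|\mathcal M'|.$$
If the path meets $E$, one of these three terms is at least $1/3$. We have $|dz_u/du|\le1$, so the inequalities of Markov and Doob bound the hitting probability by
$$\Big(3+\frac6r+\frac{72}{r^2}\Big)\int_0^1\Pr\big((z_u,U_u)\in E_r\big)\,du.$$
Finally, $U_u$ is standard Gaussian, $du=2\,dz/z$, and the normal density is bounded below on $[1,\sqrt e]$. The integral is therefore at most $c\Pr(G\in E_r)$. ∎

### C. Proofs of Theorems 1 and 2

*Proof of Theorem 2.* By (3), (6) and Lemma 1, the hitting probability is at most $c\sum_kw_kr^{k-2}$ for every $r\in(0,1]$. We choose $r$ according to the shape of $C$.

Let $p=\Pr(\Pi_T\cap C\ne\emptyset)$. The subspaces in (4) can be taken nested, so
$$2(w_0+w_2)\le p,\qquad 0<2w_0\le2w_1\le p.$$
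Here $w_0>0$ because $C$ has nonempty interior.

Put $\lambda=w_2/w_1$ and $r=1/(2\max\{1,\lambda\})$. Log-concavity gives $w_0\lambda^2\le w_2$, and $w_k\le w_2\lambda^{k-2}$ for $k\ge3$. Therefore
$$\frac{w_0}{r^2}\le4(w_0+w_2),\qquad\frac{w_1}r\le2(w_1+w_2),\qquad\sum_{k\ge2}w_kr^{k-2}\le2w_2.$$
The total is at most $4w_0+2w_1+8w_2\le5p$. ∎

*Proof of Theorem 1.* Realize $\bar X_t$ as $W_t/t$. Almost surely, no cell with empty interior is visited at an integer time. Sum Theorem 2 over the other cells. Since $\Pi_T$ meets at most $\kappa_2$ cells, the expected number visited at integer times in $[T,eT]$ is at most $c\kappa_2$.

If $n\le\kappa_2$, the bound $Z_n\le n$ suffices. Otherwise, the first $\kappa_2$ updates contribute at most $\kappa_2$, and $\lceil\log(n/\kappa_2)\rceil$ such intervals cover the rest. ∎

### D. Proof of Theorem 3

After normalization, $|X_1|\le B$, and so $d\le B^2$. Let $S_t=t\bar X_t$. We use Zaitsev's coupling in the following form [13, Corollary 1 with $\alpha=1/8$, and Section 3]. For each $T\ge1$, the sums can be coupled with $W$ so that, with probability at least $1-1/T$,
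$$|S_t-W_t|\le cBd^6\log(eT)\le cB^{13}\log(eT)\quad\text{for all integers }t\le eT.\tag{7}$$

Put $r=1/(4M)$. The right side of (7) is at most $r\sqrt T$ for all $T\ge T_0$, where $T_0=cB^{27}M^2\log^2M$ with a large enough constant.

Fix $T\ge T_0$. If (7) holds and $\bar X_t\in C$ for an integer $t\in[T,eT]$, then $(z_u,U_u)$ is within distance $r$ of $\hat C$. Apply Lemma 1 to the closed $r$-neighborhood of $\hat C$, and then use (3) and (5). The event (7) contributes at most
$$cr^{-2}\sum_C\sum_kw_k(C)(2r)^k\le cM^2\sum_kM^k(2M)^{-k}\le cM^2$$
to the expected number of cells visited in $[T,eT]$. Its complement contributes at most $eT/T=e$.

The updates before $T_0$ contribute at most $T_0$, and at most $1+\log n$ intervals cover the rest. ∎

### E. Proof of Theorem 4

We first bound the number of outputs of a monotone rule on a random box.

**Lemma 2.** *Let $(Y_j^0,Y_j^1)$, $j\le d$, be independent pairs of real random variables with $Y_j^0\le Y_j^1$. Put $\varepsilon_j=\sup_x\Pr(Y_j^0\le x<Y_j^1)$. Every monotone rule satisfies*
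$$\mathrm E\,\Big|g\Big(\prod_j[Y_j^0,Y_j^1]\Big)\Big|\le\prod_j(1+\varepsilon_j).$$

*Proof.* By monotonicity, $a$ is an output on the box exactly when it is the output at the corner $(Y_j^{a_j})_j$.

Let $Q_j^0$ and $Q_j^1$ be the quantile functions. The two distribution functions differ by at most $\varepsilon_j$, so $Q_j^1(u)\le Q_j^0(u+\varepsilon_j)$ whenever $u+\varepsilon_j<1$. Define
$$\psi_j(v)=\begin{cases}Q_j^0(v),&0<v<1,\\ Q_j^1(v-\varepsilon_j),&1<v<1+\varepsilon_j.\end{cases}$$
For almost every $u\in(0,1)$, we have $\psi_j(u)=Q_j^0(u)$ and $\psi_j(u+\varepsilon_j)\ge Q_j^1(u)$. Independence, monotonicity and a translation give
$$\begin{aligned}
\Pr\big(g((Y_j^{a_j})_j)=a\big)
&=\operatorname{vol}\{u\in(0,1)^d:g((Q_j^{a_j}(u_j))_j)=a\}\\
&\le\operatorname{vol}\{u\in(0,1)^d:g((\psi_j(u_j+a_j\varepsilon_j))_j)=a\}\\
&\le\operatorname{vol}\Big\{v\in\prod_j(0,1+\varepsilon_j):g((\psi_j(v_j))_j)=a\Big\}.
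\end{aligned}$$
The last sets are disjoint for different $a$. Summing over $a$ proves the lemma. ∎

**Lemma 3.** *Consider one entry satisfying Assumption 3, and integers $t\ge1$ and $0\le s\le t/2$. Let $Y^0$ and $Y^1$ be the minimum and maximum of its running mean over sample sizes $t,\dots,t+s$. Then, for every $x$,*
$$\Pr(Y^0\le x<Y^1)\le4\beta\sqrt{s/t}.$$

*Proof.* We may assume $s\ge1$ and positive variance. Normalize to mean zero and variance one, and let $S$ denote the partial sums. The variable $R=\max_{i\le s}|S_{t+i}-S_t|$ is independent of $S_t$, and Doob's inequality gives $\mathrm ER\le2\sqrt s$.

The event in the lemma implies $|S_t-tx|\le R+s|x|$. With $y=x\sqrt t$, this reads
$$|S_t/\sqrt t-y|\le R/\sqrt t+(s/t)|y|.$$
Let $\phi$ be the normal density. The interval of radius $(s/t)|y|$ about $y$ has Gaussian measure at most $2(s/t)|y|\phi(y/2)\le s/t$. Increasing its radius by $R/\sqrt t$ adds at most $R/\sqrt t$.

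The Berry–Esseen inequality holds with constant $1/2$ [15], so the Gaussian approximation errs by at most $\beta/\sqrt t$ on any interval. Conditioning on $R$, the probability is at most
$$\beta/\sqrt t+2\sqrt{s/t}+s/t\le4\beta\sqrt{s/t}.\qquad∎$$

*Proof of Theorem 4.* The function $\Lambda(\rho)=\sum_j\log t_j(\rho)$ is deterministic and nondecreasing, with values in $[0,d\log n]$. Put $\eta=1/(4\beta^2d)$ and group the updates by $\lfloor\Lambda(\rho)/\eta\rfloor$. There are at most $1+4\beta^2d^2\log n$ groups.

Within a group, let the sample size of entry $j$ grow from $t_j$ to $t_j+s_j$, and put $\lambda_j=\log(1+s_j/t_j)$. Then $\sum_j\lambda_j\le\eta\le1/4$, so $s_j/t_j\le2\lambda_j\le1/2$.

All tables in the group lie in the box formed by the entrywise minima and maxima. These pairs are independent. By Lemma 3 and Cauchy–Schwarz,
$$\sum_j\varepsilon_j\le4\beta\sum_j\sqrt{2\lambda_j}\le4\beta\sqrt{2d\eta}<3.$$
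By Lemma 2, each group contributes at most $e^3$ proposals in expectation. ∎

### F. Proof of Theorem 5

*(a)* The proposal is the sign vector of $N$ independent centered Gaussian walks, given by the workload differences. The upper bound follows from (1), Theorem 1 and $Z_n\le2^N$.

For the lower bound, the sign vectors at times $t$ and $te^u$ agree with probability
$$p(u)=\Big(1-\frac{\arccos e^{-u/2}}\pi\Big)^N,$$
which decreases in $u$. Using $\arccos x\ge\sqrt{1-x^2}$ and $\frac2\pi\arcsin x\le x$ on $[0,1]$, we get
$$p(u)\le e^{-N\sqrt{\min\{u,1\}}/5},\qquad p(u)\le2^{-N}(1+e^{-u/2})^N.\tag{8}$$

Set $t_1=1$ and $t_{i+1}=\lceil e^{1/N^2}t_i\rceil$, and let $J$ be the last index with $t_J\le n$. Since $t_{i+1}+N^2\le e^{1/N^2}(t_i+N^2)$ and $t_{J+1}\ge n+1$,
$$J\ge N^2\log\Big(1+\frac n{1+N^2}\Big)\ge\frac{N^2}2\log\Big(1+\frac n{N^2}\Big).$$

Let $H$ count the ordered pairs $(i,j)\in\{1,\dots,J\}^2$ for which the proposals at $t_i$ and $t_j$ agree. Split the lags $\ell=|i-j|$ at $N^2$ and at $2N^2\log N$. By (8),
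$$\mathrm EH\le2J\Big(\sum_{\ell\ge0}e^{-\sqrt\ell/5}+2N^2(\log N)e^{-N/5}+eJ2^{-N}\Big)\le cJ(1+J2^{-N}).$$
Cauchy–Schwarz gives $Z_n\ge J^2/H$. Jensen's inequality then gives $\mathrm EZ_n\ge c\min\{J,2^N\}$.

The probability of a change between times $t$ and $t+1$ is
$$1-\big(1-\pi^{-1}\arctan t^{-1/2}\big)^N=\Theta\big(\min\{1,N/\sqrt t\}\big).$$
Summing over $t<n$ proves the claim about changes.

*(b)* Give the tasks constant workloads, with task 1 the cheaper one. Task 1 has Bernoulli$(1/2)$ quality, independently across streams. Task 2 has quality $1$, and the threshold is $1/2$. Let $S^k$ be the number of successes minus the number of failures of task 1 on stream $k$. That task is selected exactly when $S^k\ge0$.

After the first sweep, follow a Gray code through all $2^N$ task vectors, starting from the current one. To flip coordinate $k$, refresh only that quality entry until the selection changes.

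At the start of each flip, every $S^k$ lies in $\{-1,0,1\}$. The duration $\tau$ of a flip is therefore a passage time of simple random walk to a level at distance at most two. By reflection, $\Pr(\tau>s)\le c/\sqrt s$ conditionally on the past. Hence $\mathrm E\min\{\tau,n\}\le c_0\sqrt n$ for an absolute constant $c_0$.

Let $J=\min\{\lfloor\sqrt n/(2c_0)\rfloor,\,2^N-1\}$. By Markov's inequality for the sum of the truncated durations, the first $J$ flips take fewer than $n$ updates with probability at least $1/2$. On that event, $Z_n\ge J+1$. ∎
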